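# Prescribed degrees of failure of linear scalarization via quasi interior and improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia, Zhang and Zhao proved an alternative theorem and a scalarization theorem via improvement sets and quasi interior, and asked whether their closedness assumption can be removed. We measure the failure of scalarization by a degree: the least number of feasible outcomes that together rule out all weights. We prove that, in every separable infinite dimensional Banach space, every nonempty set of integers greater than one is the set of nontrivial finite degrees of a closed convex cone with a compact base and nonempty quasi interior. Consequently, for every $d\ge 1$ there are a cone and an improvement set for which scalarization needs no closedness assumption for linear problems over polytopes in $\mathbb R^d$, but fails for such a problem in $\mathbb R^{d+1}$. Moreover, every nongenerating closed convex cone with nonempty quasi interior in a Banach space admits closed convex improvement sets with each of these thresholds.

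**Keywords** Improvement sets · Quasi interior · Weak $E$-efficient solutions · Scalarization · Lexicographic order

## 1 Introduction

Linear scalarization describes the weak efficient solutions of a convex vector optimization problem when the ordering cone has interior points. Improvement sets extend this description to approximate solutions. They were introduced by Chicco et al. [1] and studied in general spaces by Gutiérrez et al. [2]. The corresponding scalarization of weak $E$-efficient solutions is due to Zhao et al. [3].

For cones without interior points, one may use the quasi relative interior [4] or the quasi interior [5]. Flores-Bazán et al. [6] gave equivalent forms of Gordan-type alternatives in this setting. Xia, Zhang and Zhao [7] obtained an alternative theorem and a scalarization theorem for convex improvement sets $E$. They assumed an inclusion called Assumption (Q), and that a certain conic hull is closed and convex. They asked whether the alternative theorem survives without closedness. Gutiérrez [8] later proved scalarization and multiplier theorems for free disposal sets under weaker assumptions. On the negative side, Zălinescu [9] answered questions from [10, 11] by showing that the rule $\operatorname{qi}(P+K)=P+\operatorname{qi}K$ fails for a segment $P$ and the nonclosed cone $K=l^1_+$ in $l^2$.

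Closedness cannot be dropped outright: a curved planar set gives a counterexample (Remark 4.2), and for $l^p_+$ scalarization fails for a linear problem in two variables. One might therefore expect that, if it fails for some linear problem, then it fails for one with a bounded number of variables. We show that there is no such bound, even among cones with compact bases in $l^2$.

We first associate with a closed convex cone $K$ having nonempty quasi interior a set $D(K)\subset\{2,3,\dots\}$ of degrees of failure, and characterize it by lexicographic orders (Theorem 3.1). Our main result is that every nonempty subset of $\{2,3,\dots\}$ occurs as $D(K)$ in every separable infinite dimensional Banach space (Theorem 3.2). Every such subset also occurs for an enlargement of any given nongenerating $K$ (Theorem 3.3). As applications, we obtain arbitrary sharp dimension thresholds, for polyhedral data, in both theorems of [7] and in the sum rule. To our knowledge, no cone was previously known for which the sum rule holds for all segments and fails for some polytope.

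The first step in the proof of Theorem 3.1 is a form of the facial reduction of Borwein and Wolkowicz [12], and the degree is analogous to Sturm's singularity degree [13]. The lexicographic cones below are the semispaces studied by Klee [14].

## 2 Preliminaries

Let $Y$ be a real Banach space with dual $Y^*$. For a nonempty convex set $A\subset Y$, put
$$\operatorname{cone}A=\{\alpha a\mid \alpha\ge0,\ a\in A\},\qquad \operatorname{qi}A=\{y\in A\mid \operatorname{cl}\operatorname{cone}(A-y)=Y\}.$$
A point of $A$ belongs to $\operatorname{qi}A$ if and only if it minimizes no nonzero functional of $Y^*$ over $A$. Also, $\operatorname{qi}A=A\cap\operatorname{qi}(\operatorname{cl}A)$; see [9]. If $C$ is a convex cone and $z\in C$, then $\operatorname{cone}(C-z)=C+\mathbb Rz$.

Throughout, $K\ne Y$ is a closed convex cone with $\operatorname{qi}K\neq\emptyset$, and $K^+$ is its positive dual cone. We call the elements of $M=K^+\setminus\{0\}$ *weights*. Then
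$$\operatorname{qi}K=\{y\in Y\mid \mu(y)>0\ \text{ for all }\mu\in M\}.\tag{1}$$
The set $M$ is nonempty and is stable under addition and multiplication by positive numbers. The subspace $K-K$ is dense, and $K$ is called *nongenerating* if $K-K\ne Y$. A *polytope* is the convex hull of a nonempty finite set.

**Definition 2.1** [1, 2] A nonempty set $E\subset Y$ is an *improvement set* with respect to $K$ if $0\notin E$ and $E+K=E$.

**Definition 2.2** A finite family $q_1,\dots,q_n\in Y$ is *blocking* if every weight is positive at some $q_i$. The *degree* $\deg A$ of a nonempty convex set $A$ is the least size of a blocking family in $A$, and is $\infty$ if there is none. We put
$$D(K)=\{\deg A\mid A\subset Y\text{ nonempty and convex},\ 2\le \deg A<\infty\}.$$

*Remark 2.1* Clearly $\deg A=\deg(\operatorname{cone}A)$. By (1), $\deg A=1$ if and only if $A\cap\operatorname{qi}K\ne\emptyset$. If $A$ is a polytope, consideration of its vertices shows that $\deg A=\infty$ if and only if some weight is nonpositive on $A$. If $\operatorname{int}K\ne\emptyset$, the separation theorem gives $D(K)=\emptyset$.

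Let $\mathrm{Lex}_n$ be the set of nonzero vectors in $\mathbb R^n$ whose first nonzero coordinate is positive. The position of this coordinate is the *leading index*.

**Definition 2.3** For $q=(q_1,\dots,q_n)\in Y^n$, let
$$R(q)=\{(\mu(q_1),\dots,\mu(q_n))\mid\mu\in M\}.$$
We call $q$ a *chain* if $R(q)\subset\mathrm{Lex}_n$, and a *frame* if $R(q)=\mathrm{Lex}_n$.

Every chain is blocking. We shall use two classical results.

**Lemma 2.1** [15, Theorem 20.2] *Let $P$ and $R$ be disjoint nonempty convex sets in a finite dimensional space, with $P$ polyhedral. Then some hyperplane separates them and does not contain $R$.*

**Lemma 2.2** (Markushevich; see [16, Section 1.f]) *Every separable infinite dimensional Banach space has a biorthogonal system $(e_i,e_i^*)_{i\ge0}$ such that the $e_i$ have dense linear span and the $e_i^*$ separate points.*

## 3 Characterization and realization of degrees via quasi interior

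In this section, we first show that every finite degree is witnessed by a frame. We then construct cones whose frames have prescribed lengths.

**Theorem 3.1**

(i) *A convex set of finite degree $n$ contains a frame of length $n$.*

(ii) *A frame $(q_1,\dots,q_n)$ is linearly independent. Its span $L$ satisfies $\deg L=n$ and $L\cap K=\mathbb R_+q_1$.*

*In particular, $D(K)$ is the set of those $n\ge2$ for which a frame of length $n$ exists.*

*Proof* (i) Let $\deg A=n$. Let $Q$ be the convex cone generated by a blocking family of size $n$ in $A$, and let $H=\operatorname{span}Q$. Starting from $M_0=M$, we choose $q_j\in Q$ and put
$$M_j=\{\mu\in M\mid\mu(q_1)=\dots=\mu(q_j)=0\}.\tag{2}$$

Suppose $M_{j-1}\ne\emptyset$. Its restrictions to $H$ form a convex set disjoint from the polyhedral cone $\{\psi\in H^*\mid \psi\le0\text{ on }Q\}$. Both sets are invariant under positive scaling, so the hyperplane given by Lemma 2.1 passes through the origin. By the bipolar theorem, it yields $q_j\in Q$ such that $\mu(q_j)\ge0$ for all $\mu\in M_{j-1}$, with strict inequality for some $\mu$. In particular, $q_j$ is not in the span of its predecessors.

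The process therefore stops with $M_m=\emptyset$ for some $m\le n$, and $q=(q_1,\dots,q_m)$ is a chain in $\operatorname{cone}A$. Minimality gives $m=n$. After positive rescaling, all $q_j$ belong to $A$.

We prove by downward induction on $j$ that $R(q)$ contains every $a\in\mathrm{Lex}_n$ with leading index $j$. For $j=n$, this follows from $M_{n-1}\neq\emptyset$. For $j<n$, we have
$$\inf\{\mu(q_{j+1})\mid \mu\in M_{j-1},\ \mu(q_j)=1\}=-\infty.$$
Otherwise, replacing the pair $q_j,q_{j+1}$ by $cq_j+q_{j+1}$ with large $c>0$ would give a chain of length $n-1$ in $\operatorname{cone}A$.

We may assume $a_j=1$. Choose $b\in R(q)$ with leading index $j$, $b_j=1$ and $b_{j+1}<a_{j+1}$. By the induction hypothesis, $a-b\in R(q)$. Since $M+M\subset M$, we get $a\in R(q)$.

(ii) Independence holds because $\mathrm{Lex}_n$ spans $\mathbb R^n$. Since $\mathrm{Lex}_n\cup(-\mathrm{Lex}_n)=\mathbb R^n\setminus\{0\}$, every proper subspace of $L$ is annihilated by a weight. Thus no blocking family in $L$ has fewer than $n$ members, and $\deg L=n$.

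Finally, $\sum c_iq_i\in K$ if and only if $\sum a_ic_i\ge0$ for all $a\in\operatorname{cl}\mathrm{Lex}_n=\{a\mid a_1\ge0\}$. This means that $c_1\ge0$ and $c_2=\dots=c_n=0$. □

*Example 3.1* For $1\le p<\infty$, we have $D(l^p_+)=\{2,3,\dots\}$. Indeed, let $(b^k)_{k\ge1}$ enumerate the rational points of $\mathrm{Lex}_n\cap[-1,1]^n$, and put $q_j=(2^{-k}b^k_j)_{k\ge1}$. For each weight $\mu=(\mu_k)$, the vector $\sum_k\mu_k2^{-k}b^k$ lies in $\mathrm{Lex}_n$. Conversely, every element of $\mathrm{Lex}_n$ is a positive combination of finitely many $b^k$ with the same leading index. Hence $q$ is a frame.

**Lemma 3.1** *Let $(q_1,\dots,q_m)$ be a frame. Put $C_0=K$ and $C_j=\operatorname{cl}(C_{j-1}+\mathbb Rq_j)$. Then $q_j\in C_{j-1}$ for all $j$, $C_{m-1}\ne Y=C_m$, and*
$$q_{j+1}\notin C_{j-1}+\mathbb Rq_j\qquad(1\le j<m).\tag{3}$$
*In particular, $C_{j-1}+\mathbb Rq_j$ is neither closed nor dense for $1\le j<m$.*

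*Proof* With $M_j$ as in (2), the bipolar theorem gives
$$C_j=\{y\mid\mu(y)\ge0\text{ for all }\mu\in M_j\}.$$
This proves the assertions preceding (3). For any $c\in\mathbb R$, there is $\mu\in M_{j-1}$ with $\mu(q_j)=1$ and $\mu(q_{j+1})=-c-1$. Hence $q_{j+1}+cq_j\notin C_{j-1}$, which is (3). The last assertion follows from $q_{j+1}\in C_j\subset C_{m-1}$. □

We now prepare the construction. Fix a system as in Lemma 2.2, rescaled so that $\sum\|e_i\|<\infty$. Write
$$z_i=e_i^*(z),\qquad |z|_1=\sum_{i\ge0}|z_i|,\qquad V=\{z\in Y\mid |z|_1<\infty\}.$$
Every $z\in V$ equals $\sum z_ie_i$. The subspace $V$ is dense and is covered by the compact sets $\{\sum c_ie_i\mid \sup_i|c_i|\le m\}$, $m=1,2,\dots$. By Baire's theorem, $V\neq Y$.

We call a function *elementary* if it has the form
$$\varphi(z)=\sum_{i\notin J}c_iz_i-r\sum_{i\in J}|z_i|,\tag{4}$$
where $J\subset\{0,1,\dots\}$ is cofinite, $|c_i|\le3$ and $0<r\le3$. Such a function is upper semicontinuous, superadditive and positively homogeneous on $Y$. It equals $-\infty$ outside $V$, and is $3$-Lipschitz on $(V,|\cdot|_1)$.

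The next lemma extends the familiar description of the quasi interior of the $l^1$ ball in $l^2$ (cf. [4]).

**Lemma 3.2** *Let $\Phi$ be a nonempty family of elementary functions, and let $C=\{y\mid\varphi(y)\ge0\text{ for all }\varphi\in\Phi\}$. Let $z\in C$ and $\delta>0$, and suppose that $\varphi(z)\ge\delta$ for all but finitely many $\varphi\in\Phi$. Then $C+\mathbb Rz$ is closed or dense in $Y$.*

*Proof* The set $\Phi_0=\{\varphi\in\Phi\mid\varphi(z)=0\}$ is finite, and the values of the remaining functions at $z$ are bounded away from zero. By the uniform Lipschitz bound, $C+\mathbb Rz$ consists of those $h\in V$ such that $\varphi(z+sh)\ge0$ for all $\varphi\in\Phi_0$ and all small $s>0$. If $\Phi_0=\emptyset$, this set is $V$, which is dense. Assume $\Phi_0\neq\emptyset$.

Suppose first that $z_i\neq0$ for infinitely many $i$. Let $\rho$ be the least coefficient $r$ occurring in $\Phi_0$. For $h\in V$, put
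$$h^i=h-3\rho^{-1}|h|_1\operatorname{sgn}(z_i)e_i.$$
If $i$ is large and $z_i\ne0$, then for all $\varphi\in\Phi_0$ and small $s>0$,
$$\varphi(z+sh^i)\ge 3sr\rho^{-1}|h|_1-3s|h|_1\ge0.$$
Thus $h^i\in C+\mathbb Rz$. Since $h^i\to h$ in $Y$, the set $C+\mathbb Rz$ is dense.

Suppose now that only finitely many $z_i$ are nonzero. For $\varphi\in\Phi_0$ as in (4), $h\in V$ and small $s>0$, we have $\varphi(z+sh)=s\tilde\varphi(h)$, where
$$\tilde\varphi(h)=\sum_{i\notin J}c_ih_i-r\sum_{i\in J,\ z_i\ne0}\operatorname{sgn}(z_i)h_i-r\sum_{i\in J,\ z_i=0}|h_i|.$$
This function is upper semicontinuous on $Y$ and equals $-\infty$ outside $V$. Hence $C+\mathbb Rz=\bigcap_{\varphi\in\Phi_0}\{h\in Y\mid\tilde\varphi(h)\ge0\}$ is closed. □

**Theorem 3.2** *Let $Y$ be a separable infinite dimensional Banach space, and let $\Lambda\subset\{2,3,\dots\}$ be nonempty. There is a closed convex cone $K_\Lambda\subset Y$ with a compact base, empty interior and nonempty quasi interior such that $D(K_\Lambda)=\Lambda$.*

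*Proof* **Step 1. The cone.** Choose pairwise disjoint sets $I_n=\{i(n,1),\dots,i(n,n-1)\}$ of $n-1$ positive integers, one for each $n\in\Lambda$. Define
$$f_n(z)=2z_0-z_{i(n,1)},\qquad p_n(z)=\sum_{i\ge1,\ i\notin I_n}|z_i|,$$
$$\xi_n(z)=(z_0,z_{i(n,2)},\dots,z_{i(n,n-1)})\in\mathbb R^{n-1}.$$
Let $(b^{n,k})_{k\ge1}$ list the rational points of $\mathrm{Lex}_{n-1}\cap[-1,1]^{n-1}$, each infinitely often. Consider the elementary functions
$$\varphi_0(z)=3z_0-\sum_{i\ge1}|z_i|,\qquad \varphi_{n,k}(z)=f_n(z)+64^{-k}\langle b^{n,k},\xi_n(z)\rangle-8^{-k}p_n(z).$$
Let $K=K_\Lambda$ be the set on which all of them are nonnegative.

This is a closed convex cone contained in $V$, so its interior is empty. On $K$ we have $|z|_1\le4z_0$, so $K\cap\{z_0=1\}$ is a compact base. Moreover,
$$|\varphi_{n,k}(z)-f_n(z)|\le8^{-k}|z|_1\qquad(z\in V).\tag{5}$$
It follows that each $f_n$ is a weight and that
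$$\Big\{z\ \Big|\ \sum_{i\ge1}|z_i|\le z_0\Big\}\subset K.\tag{6}$$
Thus $K+\mathbb Re_0=V$, and $e_0\in\operatorname{qi}K$.

**Step 2. A sequence of tangent cones.** Fix $n\in\Lambda$ and put $d=n-1$. We write $f,p,\xi,b^k,\varphi_k$ for the objects carrying the index $n$. Let
$$w_1=e_0+2e_{i(n,1)},\qquad w_j=e_{i(n,j)}\quad(2\le j\le d),$$
and let $W_j=\operatorname{span}\{w_1,\dots,w_j\}$, with $W_0=\{0\}$. Then $f(w_j)=p(w_j)=0$, and $\xi(w_j)$ is the $j$th unit vector. Therefore
$$\varphi_k(z+cw_j)=\varphi_k(z)+c\,64^{-k}b^k_j\qquad(c\in\mathbb R,\ k\ge1).\tag{7}$$

Put $K_0=K$, $K_d=\{z\in Y\mid f(z)\ge0\}$, and
$$K_j=\{z\in Y\mid\varphi_k(z)\ge0\text{ for all }k\ge1\text{ with }b^k_1=\dots=b^k_j=0\}\qquad(1\le j<d).$$
These are closed convex cones. By (5) and (7), $K_0\subset\dots\subset K_d$ and $W_j\subset K_j$. Also, $K_j\subset V$ for $j<d$. We claim that, for $1\le j\le d$,
$$K_{j-1}\cap\ker f\subset W_j,\tag{8}$$
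$$\{z\in K_j\cap V\mid f(z)>0\}\subset K_{j-1}+\mathbb Rw_j,\tag{9}$$
$$\operatorname{cl}(K_{j-1}+\mathbb Rw_j)=K_j.\tag{10}$$

To prove (8), let $z\in K_{j-1}$ with $f(z)=0$. If $b$ is one of the listed vectors and its first $j-1$ coordinates vanish, then $\langle b,\xi(z)\rangle\ge8^kp(z)$ for infinitely many $k$. Hence $p(z)=0$ and $\langle b,\xi(z)\rangle\ge0$. The positive multiples of these vectors $b$ are dense in
$$\{b\in\mathbb R^d\mid b_1=\dots=b_{j-1}=0,\ b_j\ge0\}.$$
So the coordinates of $\xi(z)$ after the $j$th vanish. Together with $f(z)=p(z)=0$, this gives $z\in W_j$.

To prove (9), let $z\in K_j\cap V$ with $f(z)>0$. Consider the indices $k\ge1$ for which the first $j-1$ coordinates of $b^k$ vanish. For all of them, $b^k_j\ge0$. By (5), only finitely many have $\varphi_k(z)<0$. For these, $b_j^k>0$: this follows from $z\in K_j$ if $j<d$, and from $b^k\ne0$ if $j=d$. By (7), all the inequalities under consideration hold at $z+cw_j$ for large $c$. This proves (9) for $j\ge2$.

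For $j=1$ we must also check $\varphi_0$ and the functions $\varphi_{n',k}$ with $n'\ne n$. Each such function $\varphi$ satisfies $\varphi(w_1)\ge1$, since $\varphi_0(w_1)=1$, $f_{n'}(w_1)=2$ and (5) holds. Hence $\varphi(z+cw_1)\ge c-3|z|_1\ge0$ for all $c\ge3|z|_1$.

For (10), the inclusion $\subset$ is clear, and it remains to see that the left side of (9) is dense in $K_j$. For $j<d$, approximate $z\in K_j$ by $z+\varepsilon e_0$. For $j=d$, use the density of $V$.

**Step 3. Every frame of length at least two has its length in $\Lambda$.** Let $(q_1,\dots,q_m)$ be a frame with $m\ge2$, and let $C_j$ be as in Lemma 3.1.

We first show that $f_n(q_1)=0$ for some $n\in\Lambda$. Put $z=q_1\in K\setminus\{0\}$, so that $z_0>0$, and suppose that $f_n(z)>0$ for all $n\in\Lambda$. For all but finitely many $n$ we have $z_{i(n,1)}\le z_0$, and then (5) gives $\varphi_{n,k}(z)\ge z_0/2$ for every $k$. For each remaining $n$, we have $\varphi_{n,k}(z)\to f_n(z)>0$. By Lemma 3.2, $K+\mathbb Rq_1$ is closed or dense, contrary to Lemma 3.1.

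Now fix any $n\in\Lambda$ with $f_n(q_1)=0$ and use the notation of Step 2. We shall show that $m=n$. First we prove by induction that
$$C_{j-1}+\mathbb Rq_j=K_{j-1}+\mathbb Rw_j\quad\text{and}\quad C_j=K_j\qquad(1\le j\le\min\{m-1,d\}).\tag{11}$$
Assume $C_{j-1}=K_{j-1}$, so that $f(q_j)\ge0$. If $j=1$, then $f(q_j)=0$ by the choice of $n$. If $j\ge2$ and $f(q_j)>0$, then (5) and Lemma 3.2 make $K_{j-1}+\mathbb Rq_j$ closed or dense, contrary to Lemma 3.1. So $f(q_j)=0$, and $q_j\in W_j$ by (8).

Moreover, $q_j\notin W_{j-1}$, since otherwise $K_{j-1}+\mathbb Rq_j=K_{j-1}$ would be closed. This gives the first equality in (11), and (10) gives the second.

If $m-1>d$, then $C_d=K_d$ is a closed half-space. Hence $C_d+\mathbb Rq_{d+1}$ is closed, contrary to Lemma 3.1.

If $m-1<d$, then $q_m\in K_{m-1}\subset V$. We have $f(q_m)>0$, since otherwise $Y=C_m\subset\{f\ge0\}$. By (9) and (11),
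$$q_m\in K_{m-2}+\mathbb Rw_{m-1}=C_{m-2}+\mathbb Rq_{m-1},$$
contrary to (3). Therefore $m=d+1=n$.

**Step 4. Every $n\in\Lambda$ occurs.** Use the notation of Step 2. Choose $v\notin V$. After adding a multiple of $e_0$, we may assume $f(v)>0$. Put $L=W_d+\mathbb Rv$.

By (10), a weight vanishing on $W_d$ is nonnegative on $K_d$, and so is a positive multiple of $f$. Thus no weight vanishes on $L$, and the family $\pm w_1,\dots,\pm w_d,\pm v$ is blocking. On the other hand,
$$L\cap K\subset L\cap V=W_d\subset\ker f,$$
so $L$ misses $\operatorname{qi}K$. Hence $2\le\deg L<\infty$.

By Theorem 3.1, $L$ contains a frame of length $\deg L$. Its first vector lies in $L\cap K\subset\ker f$, so Step 3 gives $\deg L=n$. Steps 3 and 4 and Theorem 3.1 now yield $D(K)=\Lambda$. □

Next we show that the construction can be carried out around any nongenerating cone. Separability is not needed here.

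**Theorem 3.3** *Let $K$ be nongenerating, and let $\Lambda\subset\{2,3,\dots\}$ be nonempty. There is a closed convex cone $K'\supset K$ with empty interior such that $D(K')=\Lambda$.*

*Proof* Let $B=\{z\in K\mid\|z\|\le1\}$. The set $\operatorname{cl}(B-B)$ is not a neighborhood of $0$. Otherwise, successive approximation as in the open mapping theorem would give $K-K=Y$. By separation, there are $g_m\in Y^*$ with $\|g_m\|\ge m$ and $|g_m(z)|\le2^{-m}\|z\|$ on $K$.

The Hahn–Banach sandwich theorem gives $h_m^\pm\in Y^*$ with $\|h_m^\pm\|\le2^{-m}$ and $h_m^\pm\ge\pm g_m$ on $K$. Put
$$t=\sum_{m\ge1}(h_m^++h_m^-),\qquad u_m=\frac{g_m+h_m^-}{\|g_m+h_m^-\|}.$$
Then $0\le g_m+h_m^-\le t$ on $K$. Since $K-K$ is dense, $t\ne0$.

Let $G$ be the space of those $g\in Y^*$ for which $|g|\le\lambda t$ on $K$ for some $\lambda\ge0$, and let $|g|_t$ be the least such $\lambda$. We have $\|u_m\|=1$ and $|u_m|_t\to0$. Thus $u_m\to0$ pointwise on $K-K$, and hence on $Y$.

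We construct a biorthogonal system with $e_j^*\in G$, $e_0^*=t$, and
$$\|e_j\|\le2^{-j},\qquad |e_j^*|_t\le2^{-j}\qquad(j\ge1).\tag{12}$$
Choose $e_0$ with $t(e_0)=1$. Given the pairs with indices less than $j$, consider the projection $Pz=z-\sum_{i<j}e_i^*(z)e_i$. The functionals
$$u_m\circ P=u_m-\sum_{i<j}u_m(e_i)e_i^*$$
belong to $G$ and satisfy $\|u_m\circ P\|\to1$ and $|u_m\circ P|_t\to0$. Put $c=2^{j+1}\|P\|$, and choose $g=u_m\circ P$ with $\|g\|>1/2$ and $|g|_t\le2^{-j}/c$. Take $z$ with $g(z)=1$ and $\|z\|\le2$. Then $e_j=Pz/c$ and $e_j^*=cg$ extend the system and satisfy (12).

Let $\pi:Y\to Z=Y/\bigcap_j\ker e_j^*$ be the quotient map. The induced coordinate functionals separate the points of $Z$. By (12), every $z\in\pi K$ satisfies $\sum_{i\ge1}|z_i|\le z_0$, and hence equals $\sum z_i\pi e_i$. Since $\pi K-\pi K$ is dense, the $\pi e_i$ have dense span.

Construct $K_\Lambda\subset Z$ from this system, and put $K'=\pi^{-1}(K_\Lambda)$. By (6), $K\subset K'$, so $\operatorname{qi}K'\neq\emptyset$. The interior of $K'$ is empty because $\pi$ is open. The weights of $K'$ are exactly the functionals $\mu\circ\pi$, where $\mu$ is a weight of $K_\Lambda$. Thus the frames for $K'$ are exactly the lifts of frames for $K_\Lambda$, and $D(K')=\Lambda$. □

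## 4 Applications in vector optimization

In this section, we apply these results to the problem
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to }x\in S,$$
where $S\ne\emptyset$ and $F:S\rightrightarrows Y$. We call (VP) a *linear problem in $d$ variables* if $S$ is a polytope in $\mathbb R^d$ and $F$ is single-valued and affine.

**Definition 4.1** [3, 7] Let $E$ be a convex improvement set, $\bar x\in S$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *weak $E$-efficient point* if $(\bar y-\operatorname{qi}E)\cap F(S)=\emptyset$. We call it *scalarizable* if there is a weight $\mu$ such that
$$\mu(y-\bar y)\ge\sigma_{-E}(\mu):=\sup\mu(-E)\qquad\text{for all }y\in F(S).$$

Assumption (Q) of [7] is the inclusion $\operatorname{qi}E\subset E+\operatorname{qi}K$. Under this assumption, [7, Theorem 4.2] identifies the two notions in Definition 4.1 when $\operatorname{cone}(F(S)-\bar y+E)$ is closed and convex.

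We consider convex improvement sets satisfying
$$\bar e+\operatorname{qi}K\subset E\subset\bar e+K\qquad\text{for some }\bar e\in K.\tag{13}$$
Examples are $\operatorname{qi}K$, the set $K\setminus\{0\}$ when $K$ is pointed, and $\bar e+K$ for $\bar e\in K\setminus(-K)$. Under (13), we have $\operatorname{qi}E=\bar e+\operatorname{qi}K$, Assumption (Q) holds, and $\sigma_{-E}(\mu)=-\mu(\bar e)$ for every weight $\mu$.

**Theorem 4.1** *Let $E$ be a convex improvement set satisfying (13), and let $d\ge1$. The following statements are equivalent.*

(i) *$D(K)$ contains no integer $n\le d$.*

(ii) *In every linear problem in $d$ variables, the weak $E$-efficient points are exactly the scalarizable points.*

(iii) *Whenever $F(S)$ is a polytope of dimension at most $d-1$, exactly one of the following holds: $F(S)\cap(-\operatorname{qi}E)\neq\emptyset$, or some weight $\mu$ satisfies $\mu(y)\ge\sigma_{-E}(\mu)$ for all $y\in F(S)$.*

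(iv) *$\operatorname{qi}(P+K)=P+\operatorname{qi}K$ for every polytope $P$ of dimension at most $d-1$.*

*Proof* By Theorem 3.1, a polytope of dimension at most $d-1$ has degree at most $d$ or degree $\infty$. Also, the convex hull of a frame of length $n$ has dimension $n-1$ and degree $n$. Thus (i) is equivalent to
$$\deg A\in\{1,\infty\}\quad\text{for every polytope }A\text{ of dimension at most }d-1.\tag{14}$$

By Remark 2.1, the two alternatives in (iii) say that $-\bar e-F(S)$ has degree $1$ and degree $\infty$, respectively. Hence (iii) is equivalent to (14).

Next, $y\in P+\operatorname{qi}K$ if and only if $\deg(y-P)=1$. Since $P+K$ is closed and convex, $y\notin\operatorname{qi}(P+K)$ if and only if $\mu(y)\le\inf\mu(P+K)$ for some $\mu\ne0$. Such functionals are precisely the weights that are nonpositive on $y-P$. Therefore $y\in\operatorname{qi}(P+K)$ if and only if $\deg(y-P)<\infty$, and (iv) is equivalent to (14).

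For (ii), put $A=\bar y-\bar e-F(S)$. The pair $(\bar x,\bar y)$ is weak $E$-efficient if and only if $\deg A\ge2$, and is scalarizable if and only if $\deg A=\infty$.

Suppose that $\deg A=n<\infty$, and take a frame $(q_1,\dots,q_n)$ in $A$. Then $n\le\dim\operatorname{span}A\le d+1$. If $n=d+1$, the span of the frame contains $A$. Since $-\bar e\in A$ and $\bar e\in K$, Theorem 3.1(ii) gives $\bar e\in\mathbb R_+q_1$. Hence $0\in[-\bar e,q_1]\subset A$, which forces $\dim\operatorname{span}A\le d$, a contradiction. So $n\le d$, and (i) implies (ii).

Conversely, let $(q_1,\dots,q_n)$ be a frame with $2\le n\le d$. Take
$$S=\Big\{x\in\mathbb R^d_+\ \Big|\ \sum_{i=1}^d x_i\le1\Big\},\qquad F(x)=-\sum_{i=1}^nx_i(\bar e+q_i),\qquad(\bar x,\bar y)=(0,0).$$
Then $A=\operatorname{conv}\{-\bar e,q_1,\dots,q_n\}$. Adding suitable nonnegative multiples of $\bar e$ turns any blocking family in $A$ into a blocking family in the span of the frame. Thus $\deg A=n$, and (ii) fails. □

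Statements (ii) and (iii) are the conclusions of [7, Theorems 4.2 and 4.1], respectively, with no closedness assumption. Statement (iv) says that the improvement sets of the form $P+K$ with $\dim P\le d-1$ satisfy Assumption (Q).

**Theorem 4.2** *Let $d\ge1$.*

(a) *Every separable infinite dimensional Banach space contains a closed convex cone $K$ with a compact base and nonempty quasi interior such that, for every convex improvement set satisfying (13), statements (ii)–(iv) of Theorem 4.1 hold for $d$ and fail for $d+1$.*

(b) *For every nongenerating closed convex cone $K$ with nonempty quasi interior in a Banach space, there is a closed convex improvement set $E$ with respect to $K$ such that statements (ii) and (iii) hold for $d$ and fail for $d+1$.*

*Proof* For (a), apply Theorems 3.2 and 4.1 with $\Lambda=\{d+1\}$.

For (b), take $K'$ from Theorem 3.3 with the same $\Lambda$. Choose $\bar e\in\operatorname{qi}K$ and put $E=\bar e+K'$. Every weight of $K'$ is a weight of $K$ and hence is positive at $\bar e$, so $0\notin E$. Thus $E$ is an improvement set with respect to both cones.

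If $\mu\in K^+\setminus(K')^+$, then $\sigma_{-E}(\mu)=+\infty$. Therefore (ii) and (iii) have the same meaning for $K$ as for $K'$, and Theorem 4.1 applied to $K'$ completes the proof. □

*Remark 4.1* The positive half of (a) is not contained in [7], because the closedness assumption can fail below the threshold. Let $q_1$ be the first vector of a frame of length $d+1$, and take $E=K\setminus\{0\}$, $S=[-1,1]$, $F(x)=xq_1$ and $\bar y=0$. Then $\operatorname{cone}(F(S)-\bar y+E)=K+\mathbb Rq_1$, which is not closed by Lemma 3.1. In (b), Assumption (Q) holds with respect to $K'$; we do not claim it with respect to $K$.

*Remark 4.2* If $\operatorname{int}K=\emptyset$ and $E$ satisfies (13), the alternative in (iii) always fails for some compact convex planar set. Indeed, let $u\in\operatorname{qi}K$. By Baire's theorem, $u$ is not an algebraic interior point, so there is $w$ with $u+sw\notin K$ for all $s>0$. The set
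$$A=\{su+tw\mid0\le s\le1,\ s^2\le t\le s\}$$
meets $K$ only at $0$. A weight $\mu$ that is nonpositive on $A$ would satisfy $\mu(u)\le0$, contrary to (1). Hence neither alternative holds for $F(S)=-\bar e-A$. This is why the thresholds are stated for polytopes.

We end this section with an example illustrating Theorem 4.2.

*Example 4.1* Let $Y=l^2$, with coordinates indexed from $0$. Let $e_i$ be $2^{-i}$ times the $i$th unit vector, so that $z_i$ is $2^i$ times the usual coordinate of $z$. Take $\Lambda=\{3\}$, $i(3,1)=1$ and $i(3,2)=2$. With $b^k=b^{3,k}$, the cone $K$ is given by
$$3z_0\ge\sum_{i\ge1}|z_i|,\qquad 2z_0-z_1+64^{-k}(b^k_1z_0+b^k_2z_2)\ge8^{-k}\sum_{i\ge3}|z_i|\quad(k\ge1).$$
For $E=K\setminus\{0\}$, scalarization is exact for all linear problems in two variables.

Now take
$$S=[-1,1]^3,\qquad F(x)=x_1(e_0+2e_1)+x_2e_2+x_3v,\qquad v=\sum_{i\ge0}e_i.$$
Here $v\notin V$ and $f_3(v)=1$. By Step 4 in the proof of Theorem 3.2, the span of $F(S)$ misses $\operatorname{qi}K$ and is annihilated by no weight. Thus $(x,F(x))$ is weak $E$-efficient for every $x\in S$, but is not scalarizable for any $x\in\operatorname{int}S$.

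## 5 Concluding remarks

For improvement sets satisfying (13) and polyhedral data, the least element of $D(K)$ determines the exact dimension up to which the closedness assumptions of [7] can be removed. Every nonempty subset of $\{2,3,\dots\}$ occurs as $D(K)$. Hence no test on linear problems with a fixed number of variables decides, for all cones, whether closedness can be removed for all linear problems, and a failure of one degree forces no failure of any other finite degree. It would be interesting to know whether a similar realization theorem holds for transfinite frames, which are relevant to linear problems in infinitely many variables.
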